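# Strong Duality up to a Uniformly Small Relaxation for Regular Multiobjective Fractional Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mond–Weir dual of a multiobjective fractional variational problem. The data are $C^2$, convex in the velocity, and subject to a Legendre condition and growth conditions. No constraint qualification is assumed. Every value that is efficient among Sobolev arcs is a limit of values of exactly feasible dual points with smooth multipliers. Under generalized invexity, each of these points gives exact strong duality for a uniformly small relaxation of the constraints, and we determine which vectors in the region of regularity are strict dual values. A linear-quadratic example satisfying Slater's condition shows that the relaxation can be neither omitted nor taken small in the $C^1$ norm.

## 1. Introduction

Duality for the problem (FVP) below was studied in [1] under generalized invexity. The strong duality theorem there assumes Slater's condition for $p$ auxiliary problems, and rests on a Kuhn–Tucker theorem with a piecewise smooth multiplier. Later work treats control problems [15], $(\rho,b)$-quasiinvexity at normal efficient solutions [12], and nondifferentiable univex problems [3]. This approach needs a multiplier at the efficient solution itself. Sequential optimality conditions [2], [14] need no qualification, but they allow an error in the stationarity equation, which the dual problem does not permit.

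Without a qualification, a multiplier may not exist. Even under Slater's condition it need not be a function: Example 1 disproves [1, Theorem 1], and shows that the conclusion of strong duality can fail for convex polynomial data.

In this paper, we keep the dual problem of [1] and remove the constraint qualification. Under assumptions (A1)–(A3) below, we prove the following.

- Near any value that is efficient among Sobolev arcs, the Kuhn–Tucker conditions hold exactly, with positive weights and smooth multipliers, once $h\le0$ is replaced by $h\le w(t)$ for a suitable $w$ with $0<w_j<\varepsilon$ (Theorem 1).
- Under generalized invexity, this gives exact strong duality for the relaxed problem (Theorem 3).
- For the unrelaxed problem, again under generalized invexity, a vector $v$ at which (A1)–(A3) hold is a strict dual value if and only if no feasible Sobolev arc has value at most $v$ (Theorem 4).

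Assumptions (A1)–(A3) are not made in [1]. They require no convexity in the state and no rank condition. Under them, Slater's condition in its convex form implies our efficiency hypothesis (Lemma 5), and Example 2 shows that this hypothesis cannot be dropped.

Several classical ideas are used. Penalty minimizers are dual feasible [9] and solve perturbed problems [8]. In convex programming, multipliers exist for a dense set of perturbations [4], although for uniform perturbations they are only measures. A steep barrier keeps a sufficiently regular function away from the boundary [10], and Gronwall's inequality gives regularity of minimizers [5], [6]. The main work here is to prove smoothness for a barrier that acts on a velocity known only to be in $L^q$, with possibly degenerate constraints (Lemmas 2 and 3).

## 2. Notations and Preliminaries

Inequalities $\le$ and $<$ between vectors, or between a vector and a number, are componentwise. We write $v\lneq v'$ if $v\le v'$ and $v\ne v'$.

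Let $I=[a,b]$. Let $f,g:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R^p$ and $h:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be $C^r$ functions of $(t,x,z)$, where $2\le r\le\infty$ and $g>0$. Piecewise smooth means piecewise $C^1$. Arcs are continuous, while multipliers may jump. Consider

$$
\text{(FVP)}\qquad
\begin{aligned}
&\text{Minimize } && R(x)=\left(\frac{\int_I f^i(t,x,\dot x)\,dt}{\int_I g^i(t,x,\dot x)\,dt}\right)_{i=1}^p\\
&\text{subject to } && x(a)=\alpha,\quad x(b)=\beta,\quad h(t,x,\dot x)\le0 .
\end{aligned}
$$

For $v\in\mathbb R^p$ put
$$L^i=f^i-v_ig^i,\qquad \Phi_i(x)=\int_I L^i(t,x,\dot x)\,dt .$$
Thus $\Phi_i(x)$ has the sign of $R_i(x)-v_i$.

Fix $q\in(1,\infty)$, $\varepsilon_0>0$ and an open set $V\subset\mathbb R^p$, and put $\Omega=\{(t,x,z):h(t,x,z)\le\varepsilon_0\}$. **All lemmas and theorems below assume the following for each $v\in V$.**

**(A1)** Each $L^i$ and each $h^j$ is convex in $z$, and $\sum_iL^i_{zz}$ is positive definite.

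**(A2)** On each part of $\Omega$ where $x$ is bounded, there is a constant $C$ such that
$$|f|+|g|+|f_x|+|g_x|+|h_t|\le C(1+|z|^q),\qquad |h_x|\le C(1+|z|^{q-1}).$$

**(A3)** There are $c,C>0$ such that $\sum_iL^i\ge c|z|^q-C(1+|x|)$ on $\Omega$.

**Remark 1.** If $\Omega$ is bounded, (A2) and (A3) hold automatically. For $q\ge2$, the conditions on $h$ hold for every smooth constraint that is affine in $\dot x$. This includes arbitrary state constraints, and equations $A(t,x)\dot x=e(t,x)$ written as pairs of inequalities, whatever the rank of $A$.

Let $W$ be the set of $x\in W^{1,q}(I,\mathbb R^n)$ with $x(a)=\alpha$ and $x(b)=\beta$. For $0\le\varepsilon\le\varepsilon_0$, let $W_\varepsilon$ be the set of $x\in W$ with $h(t,x,\dot x)\le\varepsilon$ almost everywhere. Put $\bar X=W_0$. The feasible set of [1] is the set $X$ of piecewise smooth members of $\bar X$. By (A2), the integrals of $f$ and $g$ are finite and norm continuous on $W_{\varepsilon_0}$.

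**Definition 1.** An arc $x^*\in S$ is *efficient in $S$* if no $x\in S$ satisfies $R(x)\lneq R(x^*)$.

Let $\eta(t,x,u)$ be a $C^1$ map into $\mathbb R^n$ with $\eta(t,x,x)=0$. For an integral functional $F$, let $F'(u)\eta$ denote its first variation at $u$ in the direction $t\mapsto\eta(t,x(t),u(t))$.

**Definition 2.** With respect to $\eta$, the functional $F$ is

- *pseudo-invex* at $u$ if $F'(u)\eta\ge0$ implies $F(x)\ge F(u)$;
- *strictly pseudo-invex* at $u$ if $F'(u)\eta\ge0$ and $x\neq u$ imply $F(x)>F(u)$;
- *quasi-invex* at $u$ if $F(x)\le F(u)$ implies $F'(u)\eta\le0$.

These implications are required only for piecewise smooth $x\in W$.

For $0<\varepsilon<\varepsilon_0$, fix a convex nondecreasing function $\varphi:\mathbb R\to[0,\infty]$ that is $C^\infty$ on $(-\infty,\varepsilon)$ and satisfies
$$\varphi=0\text{ on }(-\infty,\varepsilon/2],\qquad \varphi=\infty\text{ on }[\varepsilon,\infty),\qquad \varphi(s)\ge e^{1/(\varepsilon-s)}\text{ for }s<\varepsilon\text{ near }\varepsilon .$$
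One obtains such a function by integrating twice a smooth cutoff of $e^{2/(\varepsilon-s)}$. Define the barrier
$$B(x)=\int_I\sum_j\varphi\big(h^j(t,x,\dot x)\big)\,dt .$$
It vanishes on $\bar X$ and is infinite outside $W_\varepsilon$. A functional with $B$ as a summand is taken to be $+\infty$ wherever $B$ is.

**Lemma 1.** *Let $v\in V$. The sets $W_\varepsilon$ are weakly sequentially closed, and $B$ and the $\Phi_i$ are weakly sequentially lower semicontinuous on $W_{\varepsilon_0}$. A sequence in $W_{\varepsilon_0}$ on which all $\Phi_i$ are bounded above is bounded in $W^{1,q}$, and so has a subsequence converging weakly and uniformly.*

*Proof.* A nonnegative lower semicontinuous integrand that is convex in $z$, with $+\infty$ allowed, defines a weakly sequentially lower semicontinuous functional on $W$ [11]. Apply this to $\max(h^j-\varepsilon,0)$, to $\varphi(h^j)$, and to
$$L^i(t,x,z)-L^i(t,x,0)-L^i_z(t,x,0)\cdot z .$$
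The subtracted terms have weakly sequentially continuous integrals. The last assertion follows from (A3) and $\|x\|_\infty\le|\alpha|+C\|\dot x\|_q$. ∎

**Lemma 2.** *If $u\in W$ and $B(u)<\infty$, then there are $\gamma>0$ and a continuous $z_0:I\to\mathbb R^n$ such that*
$$h(t,u(t),z_0(t))\le\varepsilon-2\gamma\qquad(t\in I).\tag{1}$$

*Proof.* Put $\kappa=1+|\dot u|$ and $d(t)=\varepsilon-\max_jh^j(t,u,\dot u)$. Then $d>0$ almost everywhere, and $A=\int_Ie^{1/d}\,dt$ is finite.

Suppose that, for some $t_0\in I$, we have $\max_jh^j(t_0,u(t_0),z)\ge\varepsilon$ for every $z$. Keep $z=\dot u(t)$ fixed, and follow the segment from $(t,u(t))$ to $(t_0,u(t_0))$ until $\max_jh^j$ first equals $\varepsilon$. This part of the segment lies in $\Omega$, so (A2) gives
$$\frac{d(t)}{|t-t_0|}\le C\kappa^q+C\,\frac{|u(t)-u(t_0)|}{|t-t_0|}\,\kappa^{q-1}.$$
By Hardy's inequality, the difference quotient of $u$ belongs to $L^q$. Hence $d(t)/|t-t_0|$ is integrable, by Hölder's inequality.

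For large $l$, let $I_l\subset I$ be an interval of length $2^{-l}$ on which $2^{-l}\le|t-t_0|\le2^{1-l}$. On at least half of $I_l$ we have $e^{1/d}\le2^{l+1}A$, and therefore $d\ge c/l$. Thus
$$\int_{I_l}\frac{d(t)}{|t-t_0|}\,dt\ge\frac{c}{4l}.$$
Summing over $l$ contradicts integrability.

So each $t_0$ admits a $z$ with $h(t_0,u(t_0),z)<\varepsilon$, and the same $z$ works for nearby $t$. A finite partition of unity and the convexity of $h$ in $z$ give (1). ∎

**Definition 3.** Let $v\in V$ and $\tau\in\mathbb R^p$, $\tau>0$. An arc $u\in W$ with $B(u)<\infty$ is *$(\tau,v)$-critical* if $d_0+\sum_i\tau_id_i\ge0$ whenever $d_0,\dots,d_p$ are real numbers and $x_s\to u$ in the norm of $W$ as $s\downarrow0$, with
$$B(x_s)\le B(u)+sd_0+o(s),\qquad \Phi_i(x_s)\le\Phi_i(u)+sd_i+o(s).$$

**Lemma 3.** *A $(\tau,v)$-critical arc $u$ is of class $C^r$ and satisfies $h(t,u,\dot u)<\varepsilon$ on all of $I$. The functions $\mu_j=\varphi'(h^j(t,u,\dot u))$ are of class $C^{r-1}$, and, with $D=d/dt$,*
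$$\sum_i\tau_iL^i_x+\sum_j\mu_jh^j_x=D\Big[\sum_i\tau_iL^i_z+\sum_j\mu_jh^j_z\Big]\quad\text{along }u.\tag{2}$$

*Proof.* Take $\kappa,z_0,\gamma$ from Lemma 2. Put
$$L^0=\sum_j\varphi(h^j),\qquad \Lambda=L^0+\sum_{i\ge1}\tau_iL^i .$$
Functions written without arguments are evaluated at $(t,u,\dot u)$. Constants $C$ do not depend on the quantities $N,\zeta,s$ introduced below.

*Step 1: a pointwise estimate.* By convexity and (1),
$$L^i_z\cdot(\dot u-z_0)\ge L^i_z(t,u,z_0)\cdot(\dot u-z_0)\ge-C\kappa\qquad(i\ge1),$$
$$h^j_z\cdot(\dot u-z_0)\ge h^j-\varepsilon+2\gamma .$$
The product $\mu_j(h^j-\varepsilon+\gamma)$ can be negative only when $\varepsilon/2<h^j<\varepsilon-\gamma$, and it is bounded there. Hence
$$\Lambda_z\cdot(\dot u-z_0)\ge\gamma\sum_j\mu_j-C\kappa .$$
It follows that $\sum_j\mu_j\le C\kappa(1+|\Lambda_z|)$. By (A2),
$$|\Lambda_x|\le C\kappa^q(1+|\Lambda_z|)\quad\text{a.e.}\tag{3}$$

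*Step 2: variations that respect the barrier.* Let
$$E_N=\{t:|\dot u|\le N,\ h\le\varepsilon-1/N\},\qquad \omega_N=\int_{I\setminus E_N}\kappa^q\,dt,\qquad M_N=\int_{E_N}|\Lambda_x|\,dt .$$
The sets $E_N$ increase to a set of full measure, $\omega_N\to0$, and each $M_N$ is finite. Fix $E_*=E_{N_0}$ of positive measure, and let $N\ge N_0$.

Choose $C_1$ such that $|h^j_x(t,x,z)|\le C_1\kappa(t)^{q-1}$ at all points of $\Omega$ with $|x-u(t)|\le1$ and $|z|\le|\dot u(t)|+|z_0(t)|$. Define
$$\theta(t,y)=\min\{1,\ C_1\kappa^{q-1}|y|/\gamma\},\qquad T(t,y)=\mathbf 1_{I\setminus E_N}(t)\,\theta(t,y)\,(z_0-\dot u).$$
Then $T(t,0)=0$, and $T(t,\cdot)$ has Lipschitz constant at most $C\kappa^q\mathbf 1_{I\setminus E_N}$.

Let $\zeta\in L^\infty(I,\mathbb R^n)$ vanish outside $E_N$ and have integral zero. Put $Z(t)=\int_a^t\zeta$. Consider
$$\dot y=s\zeta+T(t,y)-\frac{\mathbf 1_{E_*}}{|E_*|}\int_IT(t',y(t'))\,dt',\qquad y(a)=0.\tag{4}$$
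For large $N$, the integrated form of (4) is a contraction on $C(I,\mathbb R^n)$ with constant $C\omega_N\le\frac12$. Its solution satisfies $y(b)=0$ and
$$\|y\|_\infty\le2s\|Z\|_\infty,\qquad \|y-sZ\|_\infty+\int_I|T(t,y)|\,dt\le C\omega_Ns\|Z\|_\infty.\tag{5}$$
Put $x_s=u+y$. Since $|T|\le C\kappa$, dominated convergence gives $x_s\to u$ in $W$.

Outside $E_N$ we have $\dot x_s=(1-\theta)\dot u+\theta z_0$, with $\theta=\theta(t,y(t))$. We claim that there, for small $s$ and all $\lambda\in[0,1]$,
$$h^j(t,u+\lambda y,\dot x_s)\le(1-\theta)h^j+\theta(\varepsilon-\gamma)<\varepsilon.\tag{6}$$
If $\theta=1$, this follows from (1) and uniform continuity. If $\theta<1$, convexity gives the bound $(1-\theta)h^j+\theta(\varepsilon-2\gamma)$ at $\lambda=0$. As long as the point stays in $\Omega$, increasing $\lambda$ adds at most $C_1\kappa^{q-1}|y|=\theta\gamma$. Since $\varepsilon<\varepsilon_0$, the point cannot leave $\Omega$. This proves (6).

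By (6) and the convexity of $\varphi$,
$$L^0(t,x_s,\dot x_s)\le L^0+m\,\theta\,\varphi(\varepsilon-\gamma).$$
For $i\ge1$, convexity gives
$$L^i(t,u,\dot x_s)\le L^i+\theta\big(L^i(t,u,z_0)-L^i\big)\le L^i+C\theta\kappa .$$
By (6) and (A2), replacing $u$ by $x_s$ on the left adds at most $C\kappa^q|y|$. Therefore
$$L^i(t,x_s,\dot x_s)\le L^i+C\kappa^q|y|\quad\text{outside }E_N,\qquad i=0,\dots,p.\tag{7}$$

For $t\in E_N$, the points $(t,u,\dot u)$ lie in a compact subset of $\{h<\varepsilon\}$, and $y$ and $\dot y$ are uniformly $O(s)$. Taylor's formula on $E_N$, together with (4), (5) and (7), gives for $i=0,\dots,p$
$$\int_I\big(L^i(t,x_s,\dot x_s)-L^i\big)dt\le s\int_{E_N}(L^i_x\cdot Z+L^i_z\cdot\zeta)\,dt+Cs\,\omega_N(1+M_N)\|Z\|_\infty+o(s).$$
Here we used that each $L^i_z$ is bounded on $E_*$, and that $\int_{E_N}|L^i_x|\le C+M_N$ by (A2). Applying Definition 3 to $\zeta$ and to $-\zeta$, we obtain
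$$\Big|\int_{E_N}(\Lambda_x\cdot Z+\Lambda_z\cdot\zeta)\,dt\Big|\le e_N\|\zeta\|_1,\qquad e_N=C\omega_N(1+M_N).\tag{8}$$

*Step 3: the Euler equation.* Let $A_N(t)=\int_a^t\mathbf 1_{E_N}\Lambda_x$. The integral in (8) equals $\int_{E_N}(\Lambda_z-A_N)\cdot\zeta$. By the Hahn–Banach theorem in $L^1(E_N)$, there is a constant vector $c_N$ such that $P_N=A_N+c_N$ satisfies
$$|\Lambda_z-P_N|\le e_N\quad\text{a.e. on }E_N.\tag{9}$$
By (3), $|\dot P_N|\le C\kappa^q(1+e_N+|P_N|)$. By (9), $|P_N|\le C+e_N$ at some point of $E_*$. Gronwall's inequality gives $\|P_N\|_\infty\le C(1+e_N)$, and so
$$M_N=\int_I|\dot P_N|\,dt\le C+C\omega_N(1+M_N).$$
Since $\omega_N\to0$, the sequence $M_N$ is bounded. Thus $\Lambda_x\in L^1$, $e_N\to0$, and $c_N$ is bounded. Passing to a subsequence in (9), we find an absolutely continuous $P$ with
$$P=\Lambda_z,\qquad \dot P=\Lambda_x\quad\text{a.e.}$$

*Step 4: smoothness.* For $(t,x)$ near the graph of $u$, the open convex set $\{z:h(t,x,z)<\varepsilon\}$ is nonempty by (1). On this set, $\Lambda(t,x,\cdot)$ has positive definite Hessian and tends to $+\infty$ at the boundary. It is superlinear by (A3), because $\tau>0$ and each $L^i(t,x,\cdot)$ has an affine minorant.

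Hence, for every $P\in\mathbb R^n$, the equation $\Lambda_z(t,x,z)=P$ has exactly one solution $z=\Gamma(t,x,P)$ in this set. By the implicit function theorem, $\Gamma$ is $C^{r-1}$. The pair $(u,P)$ solves
$$\dot u=\Gamma(t,u,P),\qquad \dot P=\Lambda_x(t,u,\Gamma(t,u,P)),$$
whose right side is $C^{r-1}$. So $u$ and $P$ are $C^r$, and all the assertions follow. ∎

**Lemma 4.** *Let $v\in V$, $\bar x\in\bar X$ and $0<\varepsilon<\varepsilon_0$. There is a $C^r$ arc $y\in W$ with $h(t,y,\dot y)<\varepsilon$ on $I$ and $\Phi(y)\le\Phi(\bar x)+\varepsilon$.*

*Proof.* Choose $K>0$ with $\log p\le K\varepsilon$. By Lemma 1, the functional
$$\sum_i\exp\big(K(\Phi_i(x)-\Phi_i(\bar x))\big)+B(x)$$
has a minimizer $y$. Its value at $\bar x$ is $p$, so $\Phi(y)\le\Phi(\bar x)+\varepsilon$. The arc $y$ is $(\tau,v)$-critical with $\tau_i=K\exp(K(\Phi_i(y)-\Phi_i(\bar x)))$. Now apply Lemma 3. ∎

The next lemma relates efficiency in $\bar X$ to Slater's condition for the $p$ auxiliary problems of [1].

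**Lemma 5.** *Let $x^*$ be efficient in $X$, with $v=R(x^*)\in V$, and let each $h^j$ be convex in $(x,z)$. Suppose that for each $k$ the functionals $\Phi_i$, $i\ne k$, are convex, and that some $x_k\in X$ satisfies*
$$\sup_{t,j}h^j(t,x_k,\dot x_k)<0,\qquad \Phi_i(x_k)<0\quad(i\ne k).$$
*Then $x^*$ is efficient in $\bar X$.*

*Proof.* Otherwise there are $\bar x\in\bar X$ and $k$ with $\Phi(\bar x)\le0$ and $\Phi_k(\bar x)<0$. Take $y$ from Lemma 4. By Lemma 1, it is bounded in $W$ independently of $\varepsilon$.

For $0\le s\le\frac12$, put $y_s=(1-s)y+sx_k\in W_\varepsilon$. Convexity in $z$ gives
$$L^k_z(t,y_s,\dot y_s)\cdot(\dot x_k-\dot y)\le L^k_z(t,y_s,\dot x_k)\cdot(\dot x_k-\dot y)\le C(1+|\dot y|).$$
Together with (A2), this yields $\Phi_k(y_s)\le\Phi_k(\bar x)+\varepsilon+Cs$. For some $c>0$, the functions $h^j(t,y_s,\dot y_s)$ and the numbers $\Phi_i(y_s)$, $i\ne k$, are at most $\varepsilon-cs$. Choosing first $s>0$ and then $\varepsilon$ small gives $y_s\in X$ and $R(y_s)<v$, a contradiction. ∎

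The dual problem of [1], which is of Mond–Weir type [13], is

$$
\text{(FVD)}\qquad
\begin{aligned}
&\text{Maximize } && v=(v_1,\dots,v_p)\\
&\text{subject to } && u(a)=\alpha,\quad u(b)=\beta,\quad\text{equation (2)},\\
& && \tau^T\Phi(u)\ge0,\qquad \mu(t)^Th(t,u,\dot u)\ge0\ \text{ on } I,\\
& && \tau>0,\quad\mu\ge0 .
\end{aligned}
$$

Here $u$ and $\mu$ are piecewise smooth. The bracket in (2) is required to be continuous, as is needed for the integration by parts in weak duality.

Let $Y$ be the set of feasible points $(u,\tau,\mu,v)$. We call such a point *strict* if $\tau^T\Phi(u)>0$ and either $\mu=0$ or $\int_I\mu^Th(t,u,\dot u)\,dt>0$.

For $w\in C^1(I,\mathbb R^m)$, let $(\mathrm{FVP}_w)$ and $(\mathrm{FVD}_w)$ be the problems obtained by replacing $h$ with $h-w(t)$. If $w\ge0$, every feasible point of $(\mathrm{FVD}_w)$ belongs to $Y$.

## 3. Duality Theorems

We begin with a Kuhn–Tucker theorem that uses neither a constraint qualification nor invexity.

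**Theorem 1.** *Let $x^*$ be efficient in $\bar X$, with $v^*=R(x^*)\in V$. For every sufficiently small $\varepsilon>0$ there are $(u,\tau,\mu,v)\in Y$ and $w$, with $u\in C^r$ and $\mu,w\in C^{r-1}$, such that:*

*I. $0<w<\varepsilon$ on $I$, and $v=R(u)$.*

*II. $u$ is efficient for $(\mathrm{FVP}_w)$, even among arcs of $W$.*

*III. $\mu_j\,(h^j(t,u,\dot u)-w_j)=0$ on $I$ for every $j$, and $(u,\tau,\mu,v)$ is feasible for $(\mathrm{FVD}_w)$.*

*IV. $v\to v^*$ as $\varepsilon\to0$. Every sequence $\varepsilon\to0$ has a subsequence along which $u$ converges uniformly to an arc $\bar x\in\bar X$ with $R(\bar x)=v^*$.*

*Proof.* Choose $\delta>0$ with $\prod_i[v_i^*-\delta,v_i^*+\delta]\subset V$, and let $\varepsilon<\varepsilon_0$ satisfy $\varepsilon\log p<\delta$. Put
$$\rho_i(x)=\max\{R_i(x)-v_i^*,-\delta\},\qquad J(x)=\sum_ie^{\rho_i(x)/\varepsilon}+B(x).$$
Then $J(x^*)=p$. On $\{J\le p\}$ we have
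$$\rho_i\le\varepsilon\log p<\delta.\tag{10}$$
By Lemma 1, applied with the parameter $(v_i^*+\delta)_i$, this set is bounded in $W$ independently of $\varepsilon$.

For $|s|\le\delta$, the inequality $\rho_i(x)\le s$ is equivalent to $\int_I(f^i-(v_i^*+s)g^i)\,dt\le0$. By Lemma 1, it is preserved under weak limits in $W_{\varepsilon_0}$. So each $\rho_i$ is weakly lower semicontinuous along sequences satisfying (10), and $J$ has a minimizer $u=u_\varepsilon$.

Along any sequence $\varepsilon\to0$, a subsequence of $u_\varepsilon$ converges weakly and uniformly to some $\bar x\in\bar X$, and
$$\rho_i(\bar x)\le\liminf\rho_i(u_\varepsilon)\le\limsup\rho_i(u_\varepsilon)\le0 .$$
Efficiency of $x^*$ forces $R(\bar x)=v^*$. Hence $\rho_i(u_\varepsilon)\to0$, which proves IV for $v=R(u_\varepsilon)$. In particular, $|v_i-v_i^*|<\delta$ for small $\varepsilon$.

Fix such an $\varepsilon$ and form $\Phi$ with this $v$, so that $\Phi(u)=0$. Write $G_i(x)=\int_Ig^i(t,x,\dot x)\,dt$. For arcs $x_s$ as in Definition 3,
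$$R_i(x_s)-v_i=\frac{\Phi_i(x_s)}{G_i(x_s)}\le\frac{sd_i}{G_i(u)}+o(s).$$
Since $J(x_s)\ge J(u)$, the arc $u$ is $(\tau,v)$-critical with
$$\tau_i=\frac{e^{\rho_i(u)/\varepsilon}}{\varepsilon\,G_i(u)}>0 .$$
Lemma 3 gives the smoothness of $u$ and $\mu$, equation (2), and $h(t,u,\dot u)<\varepsilon$.

Choose a positive nondecreasing $C^\infty$ function $\sigma$ with $\sigma(s)\ge s$ for all $s$ and $\sigma(s)=s$ for $s\ge\varepsilon/2$. Then $\varphi\circ\sigma=\varphi$. Define
$$w_j(t)=\sigma\big(h^j(t,u(t),\dot u(t))\big).$$
Assertion I holds, and $u$ is feasible for $(\mathrm{FVP}_w)$. Where $\mu_j>0$ we have $h^j>\varepsilon/2$, so that $h^j=w_j$. This proves III, and also $(u,\tau,\mu,v)\in Y$.

Finally, let $x\in W$ satisfy $h(t,x,\dot x)\le w$ almost everywhere. Then $B(x)\le\int_I\sum_j\varphi(w_j)\,dt=B(u)$. If $R(x)\lneq R(u)$, then $\rho(x)\lneq\rho(u)$, because $\rho(u)>-\delta$. This gives $J(x)<J(u)$, which is impossible. Hence II holds. ∎

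The first assertion of the next theorem is essentially [1, Theorem 2]. The second reaches Sobolev arcs, although invexity is tested only on piecewise smooth ones.

**Theorem 2 (Weak Duality).** *Let $(u,\tau,\mu,v)\in Y$, and put $H(x)=\int_I\mu^Th(t,x,\dot x)\,dt$. Assume that at $u$, with respect to one $\eta$, either*

*I. $\tau^T\Phi$ is quasi-invex and $H$ is strictly pseudo-invex, or*

*II. $\tau^T\Phi$ is pseudo-invex and $H$ is quasi-invex.*

*Then no $x\in X$ satisfies $R(x)\lneq v$. If the point is strict and $v\in V$, then no $x\in\bar X$ satisfies $R(x)\le v$.*

*Proof.* We first show that no piecewise smooth $x\in W$ satisfies
$$\tau^T\Phi(x)<\tau^T\Phi(u),\qquad H(x)\le H(u).\tag{11}$$
Under either assumption, (11) makes both $(\tau^T\Phi)'(u)\eta$ and $H'(u)\eta$ nonpositive, and one of them negative. But $\eta(t,x,u)$ vanishes at $a$ and $b$, so their sum is zero by (2).

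An arc $x\in X$ with $R(x)\lneq v$ would satisfy (11). This proves the first assertion.

Now let the point be strict, and suppose that $\bar x\in\bar X$ has $R(\bar x)\le v$. Lemma 4 gives smooth arcs $y$ with
$$\tau^T\Phi(y)\le\varepsilon\sum_i\tau_i,\qquad H(y)\le\varepsilon\int_I\sum_j\mu_j\,dt .$$
For small $\varepsilon$, strictness shows that $y$ satisfies (11), a contradiction. ∎

**Theorem 3 (Strong Duality).** *Let $x^*$ be efficient in $\bar X$, with $R(x^*)\in V$. Assume that I or II of Theorem 2 holds at each point of $Y$. Then for every $\varepsilon>0$ there are $w\in C^{r-1}$ with $0<w<\varepsilon$, and $(u,\tau,\mu,v)\in Y$ with $u\in C^r$ and $\mu\in C^{r-1}$, such that $u$ is efficient for $(\mathrm{FVP}_w)$, the point $(u,\tau,\mu,v)$ is efficient for $(\mathrm{FVD}_w)$, and*
$$v=R(u),\qquad |v-R(x^*)|<\varepsilon .$$

*Proof.* Apply Theorem 1 with a sufficiently small parameter. Only dual efficiency remains to be proved.

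Suppose that $(u',\tau',\mu',v')$ is feasible for $(\mathrm{FVD}_w)$ and $v\lneq v'$. This point lies in $Y$. With $\Phi$ formed from $v'$, we have $\tau'^T\Phi(u)<0\le\tau'^T\Phi(u')$. Moreover,
$$\int_I\mu'^Th(t,u,\dot u)\,dt\le\int_I\mu'^Tw\,dt\le\int_I\mu'^Th(t,u',\dot u')\,dt .$$
Thus $x=u$ satisfies (11) for the point $(u',\tau',\mu',v')$, which is impossible. ∎

We next describe the values of the original dual problem, with no relaxation.

**Theorem 4 (Dual Values).** *Assume that $\bar X\neq\emptyset$.*

*I. Let $v\in V$, and suppose that no $x\in\bar X$ satisfies $R(x)\le v$. Then for every $\varepsilon>0$ there is a strict point $(u,\tau,\mu,v)\in Y$ with $u\in C^r$, $\mu\in C^{r-1}$ and $h(t,u,\dot u)<\varepsilon$ on $I$.*

*Assume in addition that I or II of Theorem 2 holds at each strict point of $Y$. Then:*

*II. A vector $v\in V$ is the value of a strict point of $Y$ if and only if $v\notin R(\bar X)+\mathbb R^p_+$.*

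*III. An arc $x^*\in\bar X$ with $R(x^*)\in V$ is efficient in $\bar X$ if and only if every $v\in V$ with $v\lneq R(x^*)$ is the value of a strict point of $Y$.*

*Proof.* I. There is $\delta\in(0,\varepsilon_0)$ such that $\max_i\Phi_i\ge\delta$ on $W_\delta$. Otherwise Lemma 1 would give an arc of $\bar X$ with $\Phi\le0$.

We may assume that $\varepsilon\le\delta$. Choose $K$ with $K\delta>p$. By Lemma 1, the functional $\sum_ie^{K\Phi_i}+B$ has a minimizer $u$. It is $(\tau,v)$-critical with $\tau_i=Ke^{K\Phi_i(u)}$, so Lemma 3 applies. Since $se^s\ge-1$ for all real $s$,
$$\tau^T\Phi(u)\ge K\delta-(p-1)>0 .$$
Also $\mu_jh^j\ge\frac\varepsilon2\mu_j$ on $I$. Hence $(u,\tau,\mu,v)$ is feasible and strict.

II. This follows from I and Theorem 2.

III. Necessity follows from I. Conversely, suppose that $\bar x\in\bar X$ has $R(\bar x)\lneq R(x^*)$. For small $s>0$, the vector $v=(1-s)R(x^*)+sR(\bar x)$ lies in $V$ and satisfies $R(\bar x)\le v\lneq R(x^*)$. By II, it is not the value of a strict point. ∎

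The following examples have $n=p=1$, $g=1$ and $V=\mathbb R$. In the first three, (A1)–(A3) hold with $q=2$, and assumption II of Theorem 2 holds with $\eta=x-u$ by convexity.

**Example 1 (the relaxation cannot be zero or $C^1$-small).** Let
$$I=[-1,1],\qquad f=\dot x^2,\qquad h=2t\dot x-x,\qquad x(\pm1)=-1 .$$
The arc $1-2t^2$ gives $h=-1-6t^2$, so Slater's condition holds. Every $x\in X$ has $x(0)\ge0$, and so $R(x)\ge1$ by the Cauchy–Schwarz inequality. Equality holds for the feasible arc $x^*=-|t|$. By Lemma 5, $x^*$ is efficient in $\bar X$.

Let $\|w\|_\infty+\|\dot w\|_\infty<1$. We claim that no piecewise smooth feasible arc $u$ of $(\mathrm{FVP}_w)$ is part of a feasible point of $(\mathrm{FVD}_w)$.

Suppose otherwise, and normalize $\tau=\frac12$. Then $P=\dot u+2t\mu$ is continuous, and
$$\dot P=-\mu,\qquad \mu\,(2t\dot u-u-w)=0 .$$
For $t\neq0$, the number $\dot u(t)$ is the projection of $P(t)$ onto $\{z:2tz\le u(t)+w(t)\}$, so $\dot u$ is continuous there. It is continuous at $0$ because $\mu$ is bounded. It is also piecewise $C^1$. Almost everywhere,
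$$\ddot u=0\ \text{ on }\{\mu=0\},\qquad 2t\ddot u=\dot w-\dot u\ \text{ on }\{\mu>0\}.$$

Put $c=\|\dot w\|_\infty$. For $t>0$ we have $\ddot u\ge0$ almost everywhere on $\{\dot u<-c\}$. So if $\dot u(0)\ge0$, then $\dot u\ge-c$ on $[0,1]$, and
$$u(1)\ge u(0)-c\ge-w(0)-c>-1 .$$
If $\dot u(0)\le0$, the symmetric argument gives $u(-1)>-1$. Both conclusions contradict the boundary conditions, and the claim follows.

For $w=0$, the claim disproves [1, Theorem 1]. It also shows that $(\mathrm{FVP}_w)$, over piecewise smooth arcs, and $(\mathrm{FVD}_w)$ have no common value. Indeed, a dual feasible $u$ is the unique minimizer of the strictly convex functional $\tau\Phi+\int_I\mu(h-w)\,dt$, which is nonnegative at $u$. This functional is nonpositive at any feasible $x$ with $R(x)=v$, so such an $x$ would equal $u$.

**Example 2 (efficiency in $X$ alone is insufficient).** Let
$$I=[-1,1],\qquad f=\dot x^2+(x-1)^2,\qquad h^{1}=-h^{2}=(1-t^2)\dot x+\tfrac32tx,\qquad x(\pm1)=0 .$$
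Then $\bar X=\{c(1-t^2)^{3/4}:c\in\mathbb R\}$ and $X=\{0\}$. Taking $c>0$ small shows that $\inf_{\bar X}R<R(0)$. By convexity and (2), every dual feasible $u$ minimizes $\tau\Phi+H$ over $W$. Hence every dual value is at most $\inf_{\bar X}R$, and dual values cannot approach $R(0)$.

**Example 3 (no multiplier at the solution).** In Example 2, replace the constraints by $h=x^2$. Then $\bar X=\{0\}$. At this arc $h_x=h_z=0$, and (2) reduces to $-2\tau=0$, even if $\mu$ is allowed to be a measure. Theorems 1, 3 and 4 nevertheless apply.

**Example 4 (the growth condition on $h_x$).** Let $1<q<2$ and
$$I=[0,1],\qquad f=(1+\dot x^2)^{q/2},\qquad h=1-x\dot x,\qquad x(0)=0,\quad x(1)=\sqrt2 .$$
All of (A1)–(A3) hold, except that $|h_x|=|z|$ grows with exponent $1$ instead of $q-1$. Here $\bar X=\{\sqrt{2t}\}$, but every piecewise smooth arc of $W$ has $h=1$ at $t=0$. So the conclusion of Theorem 1 fails, although the excess $2-q$ in the exponent can be arbitrarily small.
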